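# When Stochastic Gradient MCMC Is the Best Private Estimator of Posterior Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior averages computed from sensitive records should not reveal those records. Li, Chen, Liu and Carin showed that stochastic gradient Langevin dynamics (SGLD) is differentially private for suitable step sizes, at the price of an error term that further iterations do not remove. We ask whether any private algorithm can reduce this term. For every log-concave posterior, in every dimension, and for every finite family of test functions, we prove a local minimax lower bound against all algorithms with concentrated differential privacy. It matches SGLD within a factor $O(\kappa)$, where $\kappa$ is a normalized fourth moment obtained from the Poisson equation. This dependence is optimal. As $\kappa\to1$ and the privacy budget becomes small, SGLD is optimal including the leading constant. In the other direction, we construct $k$ test functions on which every algorithm based on noisy gradients has $\Omega(\sqrt k)$ times the mean square error of the Gaussian mechanism, even for a Gaussian posterior.

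## 1 Introduction

Bayesian models are often fitted to medical, financial and other personal data. What is published is usually a list of posterior averages, such as means, moments and probabilities of hypotheses. Differential privacy (DP) limits what this list can disclose about one record.

Stochastic gradient Markov chain Monte Carlo (SG-MCMC) suits this task, because the noise that drives the sampler also protects the data. Wang et al. (2015) made this observation, and Li et al. (2017) sharpened it with the moments accountant of Abadi et al. (2016). For $L$-Lipschitz log-likelihoods, their condition lets the sampler run for a diffusion time of order $\epsilon^2/(L^2\log(1/\delta))$. Their bound on the mean square error (MSE) therefore keeps a term of order $L^2\log(1/\delta)/\epsilon^2$, however many iterations are used.

This term could be a weakness of the method. SGLD pays for releasing its whole trajectory, and it ignores which averages are wanted. A competitor could hide its state, use momentum, or abandon sampling and add noise tailored to the posterior and the test functions. A worst-case lower bound would not exclude such gains on the problem at hand.

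In this paper we compare SGLD with all private algorithms, one problem at a time. On a log-concave posterior, we show that a substantial gain is possible only when the sampler's error is generated in a region of small posterior probability. The bound involves neither the dimension nor the number of test functions, and in high dimensions it can have the exact constant. We then show that outside this regime no change of dynamics is enough: the use of noisy gradients can itself cost a polynomial factor.

## 2 Preliminaries

The parameter is $\theta\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The letters $c_0,C$ denote positive universal constants. Proofs are in the supplementary material (SM).

### 2.1 Differential Privacy

We identify a record with its negative log-likelihood. A database is $X=(f_1,\dots,f_n)$, where each $f_i$ is $C^1$ and $|\nabla f_i|\le L$. Two databases are adjacent if they differ in one record.

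**Definition 1 (Bun and Steinke, 2016).** A mechanism $\mathcal M$ has $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) if the Rényi divergences satisfy $D_\alpha(\mathcal M(X)\,\|\,\mathcal M(X'))\le\alpha\rho$ for all adjacent $X,X'$ and all $\alpha>1$.

This is the form of bound that the moments accountant tracks. It implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Our lower bound for general mechanisms uses only the order $\alpha=2$.

### 2.2 Posterior Averages

Fix a probability density $\nu\propto e^{-U}$ with $U$ smooth and convex. It is the *reference posterior*, formed from the prior and any records that are already known. The database changes it to
$$\nu_X\propto e^{-h}\nu,\qquad h=\sum_{i=1}^n f_i .$$
Given test functions $\phi=(\phi_1,\dots,\phi_k)$ in $L^4(\nu)$, not all constant, the goal is to estimate $\bar\phi_X=\int\phi\,d\nu_X$.

**Definition 2 (Cost).** The cost of a family of mechanisms, one for each $n$ and $L$, is
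$$R(\mathcal M)=\liminf_{n\to\infty}\ \liminf_{L\to0}\ L^{-2}\sup_X\ \mathbb E|\mathcal M(X)-\bar\phi_X|^2 .$$

The mechanisms may know $\nu$ and $\phi$, may be biased, and may use unlimited computation. The limit $L\to0$ describes large data sets. If $N$ records concentrate the posterior at scale $N^{-1/2}$, then measuring $\theta$ in that unit divides each Lipschitz constant by $\sqrt N$. It is also the regime in which the privacy budget lets the sampler mix many times.

For fixed $n$, uniformly in $X$,
$$\bar\phi_X=\nu(\phi)-\operatorname{Cov}_\nu(\phi,h)+O(L^2);\tag{1}$$
see Section A of the SM. The sensitivity in a direction $a\in\mathbb R^k$ is therefore governed by
$$\Delta(a)=\sup\{\operatorname{Cov}_\nu(\langle a,\phi\rangle,f):\ f\text{ is 1-Lipschitz}\}.$$
By mollification, smooth $f$ give the same supremum. Put $\Delta_*=\max_{|a|=1}\Delta(a)$. The *Gaussian mechanism* adds $N(0,2L^2\Delta_*^2\rho^{-1}I)$ to the first two terms of (1). It is $\rho$-zCDP, and
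$$R(\text{Gaussian})=2k\Delta_*^2/\rho.\tag{2}$$

### 2.3 Stochastic Gradient Langevin Dynamics

With minibatches $J_t$, SGLD iterates
$$\theta_{t+1}=\theta_t-\eta_t\Big(\nabla U(\theta_t)+\frac n{|J_t|}\sum_{i\in J_t}\nabla f_i(\theta_t)\Big)+N(0,2\eta_tI).$$
Up to a constant, our $\eta_t$ is the step size of Li et al. (2017) divided by the number of records. Their privacy condition bounds $S=\sum_t\eta_t$. The minibatch and discretization terms in their MSE bound vanish when the number of iterations grows with $S$ fixed. To isolate the remaining term, we let "SGLD" denote the small-step limit
$$d\theta_t=-\nabla(U+h)(\theta_t)\,dt+\sqrt2\,dB_t,\qquad \hat\phi=\frac1S\int_0^S\phi(\theta_t)\,dt .$$
The initial law is fixed and has bounded density with respect to $\nu$.

Let $\mathcal L=\sum_i\partial_i^2-\nabla U\cdot\nabla$, and let $\psi_j$ be the mean-zero solution of the Poisson equation $-\mathcal L\psi_j=\phi_j-\nu(\phi_j)$. Then
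$$\operatorname{Cov}_\nu(\phi_j,f)=\int\nabla\psi_j\cdot\nabla f\,d\nu\qquad\text{for } f\in H^1(\nu).\tag{3}$$
For independent $g\sim N(0,I_k)$ and $\theta\sim\nu$, define
$$Y=\Big|\sum_jg_j\nabla\psi_j(\theta)\Big|,\qquad \sigma^2=\mathbb EY^2,\qquad \kappa=\frac{\mathbb EY^4}{\sigma^4}\ge1 .$$
Both quantities are finite (Section A). The sampler accumulates variance at the rate $2\sum_j|\nabla\psi_j(\theta)|^2$. Thus $\kappa$ is large only if this rate is far above its mean on a set of small probability.

## 3 Optimality Analysis for Stochastic Gradient Langevin Dynamics

We compute the cost of SGLD and prove a matching bound for arbitrary mechanisms. We then examine what happens when $\kappa$ is large.

### 3.1 Lower bounds for all private mechanisms

The following is a local version of the usual asymptotic variance formula.

**Proposition 1.** *With $S=\rho/L^2$, SGLD is $\rho$-zCDP and $R(\mathrm{SGLD})=2\sigma^2/\rho$.*

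*Proof.* See Section B of the SM. ∎

For $\rho\asymp\epsilon^2/\log(1/\delta)$, this is the non-vanishing term in Proposition 5 of Li et al. (2017), with its constant identified. Our main result says how much of it can be avoided.

**Theorem 2.** *There is a universal function $c:[1,\infty)\to(0,1]$ with*
$$c(\kappa)\ge c_0/\kappa\qquad\text{and}\qquad\lim_{\kappa\to1}c(\kappa)=1$$
*such that, for all $d$, $k$, $\nu$ and $\phi$, every family of $\rho$-zCDP mechanisms satisfies*
$$R(\mathcal M)\ \ge\ c(\kappa)\,\frac{2\rho}{e^{2\rho}-1}\,R(\mathrm{SGLD}).$$

**Remark 1.** For $\rho=0.02$, which gives $(1,10^{-5})$-DP, the factor $2\rho/(e^{2\rho}-1)$ is about $0.98$. The competitor may be designed for one family $\phi$, whereas a single SGLD trajectory serves all families at once.

Theorem 2 follows immediately from two lemmas about the Gaussian width
$$w=\big(\mathbb E\,\Delta(g)^2\big)^{1/2}.$$

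**Lemma 3.** *Every family of $\rho$-zCDP mechanisms has $R(\mathcal M)\ge4w^2/(e^{2\rho}-1)$.*

*Proof.* See Section C of the SM. ∎

**Lemma 4.** *For a function $c$ as in Theorem 2, $c(\kappa)\sigma^2\le w^2\le\sigma^2$.*

*Proof.* See Section D of the SM. ∎

Lemma 4 is where log-concavity matters. By (3), the natural hard record is proportional to $\sum_jg_j\psi_j$. Its gradient is controlled only on average, so it is not an admissible record. We show that it agrees with a Lipschitz function on most of the space, with no loss in the dimension, and with almost no loss at all when $Y$ is concentrated.

### 3.2 Limits of noisy gradients

The dependence on $\kappa$ in Theorem 2 has the right order.

**Proposition 5.** *For the standard Gaussian $\nu$ on $\mathbb R$, there are test functions with arbitrarily large $\kappa$ and $R(\mathrm{Gaussian})\le C\kappa^{-1}R(\mathrm{SGLD})$.*

*Proof.* Take $k=1$ and $\phi=-\mathcal L\psi$, where $\psi'(\theta)=b(\theta/r)$ for a fixed nonzero $b\in C_c^\infty(\mathbb R)$. As $r\to0$, we have $\sigma^2\asymp r$ and $\kappa\asymp1/r$. By (3), $\Delta_*\le\int|\psi'|\,d\nu=O(r)$. Compare (2) with Proposition 1. ∎

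In this example SGLD spends most of its budget in the wrong place. One might expect a better sampler, or a better choice of query points, to remove any such loss. We now rule this out.

**Definition 3.** A *noisy-gradient algorithm with budget $\rho$* runs for any finite number of steps. At step $t$ it chooses a point $\theta_t$, a number $\eta_t>0$ and a nonempty batch $J_t$, using its past observations and its own randomness. It then observes
$$\frac n{|J_t|}\sum_{i\in J_t}\nabla f_i(\theta_t)+N\big(0,\,2\eta_t^{-1}I\big).$$
It must satisfy $\sum_t\eta_t\le\rho/L^2$, and its output is any function of the transcript.

The class contains the Euler schemes for SGLD, stochastic gradient Hamiltonian Monte Carlo and thermostats, as well as private SGD. It allows arbitrary reweighting and control variates. The constraint is the composition bound for full batches. Up to a constant, it is also the total step size that Li et al. (2017) allow for minibatches.

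**Theorem 6.** *For every $k$ there is a dimension $d\le C^k$ with the following property. For every reference posterior $\nu$ on $\mathbb R^d$, there are $\phi_1,\dots,\phi_k\in C_c^\infty(\mathbb R^d)$ such that*
$$R(\mathrm{Gaussian})\le\frac{72\,k}{\rho},$$
*while every family of noisy-gradient algorithms with budget $\rho$ has*
$$R(\mathcal M)\ge\frac{k^{3/2}}{1280\,\rho}.$$

*Proof.* See Section E of the SM. ∎

**Remark 2.** Both sides use the same assumption on the records, namely the Lipschitz bound. Slow mixing plays no part, since $\nu$ may be Gaussian and the hard posteriors have densities $(1+O(L))\nu$. The test functions are supported near the points of a grid. A Lipschitz function is constrained along all $d$ grid directions at once, and the Gaussian mechanism exploits this. In the hard instances, a gradient query sees steep changes in only $O(\sqrt k)$ of these directions.

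## 4 Examples

We apply the lower bound to common posterior summaries. Let $\Sigma$ be the covariance matrix of $\nu$. We say that SGLD is *optimal within a factor $K$* if every $\rho$-zCDP family satisfies
$$R(\mathcal M)\ge K^{-1}\frac{2\rho}{e^{2\rho}-1}R(\mathrm{SGLD}).$$
The three corollaries are proved in Section F of the SM.

### 4.1 Marginal Summaries

**Corollary 7.** *Fix a one-dimensional reference posterior $\nu_1$ and a nonconstant $\varphi\in L^4(\nu_1)$. For $\nu=\nu_1^{\otimes d}$ and $\phi_j=\varphi(\theta_j)$, $j\le d$, SGLD is optimal within a factor $1+o(1)$ as $d\to\infty$.*

### 4.2 Means and Moments

**Corollary 8.** *For the posterior mean, SGLD is optimal within a factor $2$ for every $\nu$. If $\nu$ is Gaussian, with any covariance, SGLD is optimal within a factor $C\,9^p$ for every family of polynomials of degree at most $p$.*

The first statement combines Lemma 3 with a recent inequality of Letwin (2026).

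### 4.3 Probabilities of Linear Hypotheses

**Corollary 9.** *Let $\phi_1,\dots,\phi_k$ be indicators of half-spaces with $\nu$-probabilities in $[\alpha,1-\alpha]$. Then SGLD is optimal within a factor $C\alpha^{-4}\big(\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\big)^2$, whatever the number and arrangement of the half-spaces.*

## 5 Related Work

Wang et al. (2015) and Li et al. (2017) give upper bounds for private SG-MCMC. Foulds et al. (2016) show that, in exponential families, perturbing sufficient statistics can be more efficient than releasing a tempered posterior sample. Bassily et al. (2014) prove that noisy gradients are nearly optimal in the worst case for convex risk minimization. Asi and Duchi (2020) and McMillan et al. (2022) study instance optimality, mainly for low-dimensional targets. Chen et al. (2026) study private Bayesian mean estimation and linear regression. We know of no earlier comparison of a sampler with all private algorithms that holds for each log-concave posterior and each family of test functions. Menart and Nikolov (2025) bound the number of queries to a private gradient oracle, whereas Theorem 6 holds for any number of queries.

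Lemma 3 adapts known arguments for linear queries. Gaussian width appears in the lower bounds of Kattis and Nikolov (2017). Removing bias by averaging over databases goes back to Bhaskara et al. (2012) and Edmonds et al. (2020). The $\chi^2$ argument follows Nikolov and Tang (2023).

Lemma 4 draws on analysis. Lipschitz truncation with a fourth-moment bound is used for random matching by Ajtai et al. (1984) and Ambrosio et al. (2019). The dimension-free truncation through the semigroup is due to Ambrosio et al. (2018), and we modify it to obtain leading constant one. Milman (2009) proved that, under log-concavity, Lipschitz functions determine the spectral gap up to a constant. That result concerns the worst test function, while Lemma 4 concerns a prescribed family.

## 6 Conclusion

For log-concave posteriors and test functions with bounded $\kappa$, the error that privacy leaves in SGLD is necessary for every algorithm. For high-dimensional marginal summaries of product posteriors, even its constant is necessary at small budgets. For general test functions, all noisy-gradient methods can lose a factor of order $\sqrt k$.

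These results are asymptotic, and we have not optimized the universal constants. They concern concentrated privacy: under $(\epsilon,\delta)$-DP alone, Laplace noise saves the factor $\log(1/\delta)$ for a single average. Theorem 2 uses the full class of Lipschitz log-likelihoods, so a narrower model may allow more. Finally, the dimension in Theorem 6 is exponential in $k$. We do not know whether $\sqrt k$ is the largest gap, or whether the gap can be polynomial in $d$.

# Supplementary Material

## A Facts about the Langevin Semigroup

Let $P_t=e^{t\mathcal L}$, and let $\|\cdot\|_p$ be the norm of $L^p(\nu)$. A log-concave measure has exponential tails and a finite Poincaré constant $C_P$. We use four standard inequalities (Bakry et al., 2014). The third is the Harnack inequality of Wang (1997), and the fourth is the maximal inequality for symmetric Markov semigroups (Stein, 1970). For $v\ge0$ and $p>1$:

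- **(F1)** $|\nabla P_tG|\le P_t|\nabla G|$.
- **(F2)** $2t\,|\nabla P_tG|^2\le P_t(G^2)$.
- **(F3)** $P_tv(z)\le\big(P_t(v^p)(x)\big)^{1/p}\exp\Big(\dfrac{|x-z|^2}{4(p-1)t}\Big)$.
- **(F4)** $\|\sup_{t>0}P_tv\|_p\le\dfrac p{p-1}\|v\|_p$.

**Moments of $\psi_j$.** The operator $P_t-\nu$ has norm at most $e^{-t/C_P}$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^4$ is at most $\sqrt2e^{-t/(2C_P)}$. Put $\phi_j^0=\phi_j-\nu(\phi_j)$. Then $\psi_j=\int_0^\infty P_t\phi_j^0\,dt$ belongs to $L^4$. By (F2), $\|\nabla P_t\phi_j^0\|_4\le t^{-1/2}\|P_{t/2}\phi_j^0\|_4$. Integrating over $t$ gives
$$\|\nabla\psi_j\|_4\le6\sqrt{C_P}\,\|\phi_j^0\|_4.\tag{4}$$
The Gaussian fourth-moment formula and Minkowski's inequality give
$$\mathbb EY^4\le3\Big(\sum_j\|\nabla\psi_j\|_4^2\Big)^2<\infty.\tag{5}$$

**Proof of (1).** We may assume $h(0)=0$, so that $|h(\theta)|\le nL|\theta|$. Since $|e^{-h}-1+h|\le h^2e^{|h|}$ and $\nu$ has exponential tails, $e^{-h}=1-h+O(L^2)$ in $L^2(\nu)$. Substitute this in $\bar\phi_X=\nu(\phi e^{-h})/\nu(e^{-h})$.

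## B Proof of Proposition 1

For adjacent databases the drifts differ by at most $2L$. By Girsanov's theorem, the Rényi divergence of order $\alpha$ between the path laws is at most $\alpha(2L)^2S/4=\alpha\rho$.

Fix $n$. Let $P$ be the stationary path law for $h=0$, and let $P_X$ be the path law of the algorithm. The density $dP_X/dP$ is a bounded initial density times a stochastic exponential. The martingale in the exponent has quadratic variation at most $n^2L^2S/2=n^2\rho/2$. The density is therefore bounded in $L^3(P)$, uniformly in $X$ and $L$. By Hölder's inequality, for every path functional $Z$,
$$\|Z\|_{L^2(P_X)}\le K\|Z\|_{L^3(P)},\qquad \|Z\|_{L^1(P_X)}\le K\|Z\|_{L^2(P)},\tag{6}$$
with $K$ independent of $X$ and $L$.

Under $P$, Itô's formula extends by approximation to all functions in the $L^2$ domain of $\mathcal L$. Apply it to $\psi_j$, and express it through the Brownian motion $B$ of $P_X$:
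$$\hat\phi_j-\nu(\phi_j)=\frac{\psi_j(\theta_0)-\psi_j(\theta_S)}S-\frac1S\int_0^S\nabla\psi_j\cdot\nabla h\,dt+\frac{\sqrt2}S\int_0^S\nabla\psi_j\cdot dB_t .$$
By (6), the first term is $O(L^2)$ in $L^2(P_X)$.

For the second term, put $u=L^{-1}\nabla\psi_j\cdot\nabla h$, so that $\|u\|_4\le n\|\nabla\psi_j\|_4$. Under $P$, the time average of $u$ is bounded in $L^4$ and has variance at most $2C_P\|u\|_2^2/S$. Its difference from $\nu(u)$ thus tends to zero in $L^3(P)$, uniformly in $X$. By (3) and (6), the second term is $-\operatorname{Cov}_\nu(\phi_j,h)+o(L)$ in $L^2(P_X)$.

The time average of $|\nabla\psi_j|^2$ converges in $L^2(P)$, hence in $L^1(P_X)$. The third term therefore has second moment $2(\|\nabla\psi_j\|_2^2+o(1))/S$. Summing over $j$ and using (1),
$$\mathbb E|\hat\phi-\bar\phi_X|^2=(2\sigma^2/\rho+o(1))L^2$$
uniformly in $X$. ∎

## C Proof of Lemma 3

Fix smooth 1-Lipschitz functions $f^1,\dots,f^m$ with $f^1=0$. Put $v_l=\operatorname{Cov}_\nu(\phi,f^l)\in\mathbb R^k$ and $b=\lfloor n/m\rfloor$. For $z\in\{0,\dots,b\}^m$, let the $l$-th block of the database $X_z$ consist of $z_l$ copies of $-Lf^l$ followed by $b-z_l$ copies of $Lf^l$. Any remaining records are zero. Then $X_z$ and $X_{z+e_l}$ are adjacent.

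Let $Q$ be the worst-case MSE of $\mathcal M$, which we may assume finite. Let $\mu(z)$ and $V(z)$ be the mean and covariance of $\mathcal M(X_z)$. Then $\operatorname{tr}V(z)\le Q$ and $|\mu(z)-\bar\phi_{X_z}|\le\sqrt Q$.

Privacy bounds the $\chi^2$ divergence between adjacent outputs by $\chi=e^{2\rho}-1$. By the Cauchy–Schwarz inequality, for every $a\in\mathbb R^k$,
$$\langle a,\mu(z+e_l)-\mu(z)\rangle\le\sqrt{\chi\,a^\top V(z)a}.$$
Average over $z\in\{0,\dots,b-1\}^m$, and let $\bar V$ be the average of $V(z)$. The left side telescopes in $z_l$. By (1), changing $z_l$ from $0$ to $b$ changes the target by $2bLv_l+O(L^2)$. Hence
$$2L\langle a,v_l\rangle\le\sqrt{\chi\,a^\top\bar Va}+|a|\big(2\sqrt Q/b+O(L^2)\big).$$
The right side does not depend on $l$. Maximize over $l$, set $a=g$, and take $L^2$ norms. With $w_m^2=\mathbb E(\max_l\langle g,v_l\rangle)^2$, this gives
$$2Lw_m\le\big(\sqrt\chi+2\sqrt k/b\big)\sqrt Q+O(L^2).$$
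Letting $L\to0$ and then $n\to\infty$ yields $R(\mathcal M)\ge4w_m^2/\chi$. Finally, let $v_1,v_2,\dots$ be dense among the attainable covariance vectors. Then $w_m\uparrow w$ by monotone convergence. ∎

## D Proof of Lemma 4

Write $G=\sum_jg_j\psi_j$, so that $Y=|\nabla G|$. By (3), $\Delta(g)\le\|\nabla G\|_2$, and hence $w\le\sigma$. For the lower bound, rescale $\phi$ so that $\sigma=1$.

**Step 1: a two-point inequality.** Fix $g$, put $v=(|\nabla G|-1)_+$, and define
$$M(x)^2=\int_0^\infty\big(\partial_tP_tG(x)\big)^2dt,\qquad W(x)=\sup_{t>0}\big(P_t(v^{3/2})(x)\big)^{2/3}.$$
The spectral theorem gives $\|M\|_2^2=\frac12\|\nabla G\|_2^2$. Applying (F4) to $v^{3/2}$ with $p=4/3$ gives $\|W\|_2\le4^{2/3}\|v\|_2\le3\|v\|_2$.

Wherever $M(x)$ is finite, $P_tG(x)$ has a limit as $t\to0$, and this limit equals $G(x)$ almost everywhere. So, outside a null set, Cauchy–Schwarz gives
$$|P_tG(x)-G(x)|\le\sqrt t\,M(x)\qquad\text{for all }t>0.$$
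If $z$ lies on the segment from $x$ to $y$, then (F1) and (F3) with $p=3/2$ give
$$|\nabla P_tG(z)|\le1+P_tv(z)\le1+e^{|x-y|^2/(2t)}W(x).$$
Fix $s>0$ and take $t=s^2|x-y|^2$. Passing from $G(x)$ to $P_tG(x)$, then to $P_tG(y)$, and then to $G(y)$, we obtain
$$|G(x)-G(y)|\le\big(1+D(x)+D(y)\big)|x-y|,\qquad D=sM+e^{1/(2s^2)}W,\tag{7}$$
for all $x,y$ outside the null set.

We have both $v\le Y$ and $v\le|Y^2-1|$. Taking expectations over $g$ and $\theta$ therefore gives
$$(\mathbb ED^2)^{1/2}\le\zeta:=s+3e^{1/(2s^2)}\min\{1,\sqrt{\kappa-1}\}.\tag{8}$$

**Step 2: an admissible record.** Fix $\lambda>0$. By (7), $G$ is $(1+2\lambda)$-Lipschitz on $\{D\le\lambda\}$ after a null set is removed. Extend it from this set to a $(1+2\lambda)$-Lipschitz function $f$ on $\mathbb R^d$. Sobolev functions that agree on a set have equal gradients almost everywhere on it. Thus (3) gives
$$(1+2\lambda)\Delta(g)\ge\int\nabla G\cdot\nabla f\,d\nu\ge\int Y^2d\nu-\int_{\{D>\lambda\}}Y(Y+1+2\lambda)\,d\nu .$$
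By (8), the event $D>\lambda$ has joint probability at most $(\zeta/\lambda)^2$. Average over $g$ and apply Hölder's inequality with $\mathbb EY^4=\kappa$:
$$(1+2\lambda)\,w\ \ge\ 1-\kappa^{1/2}\frac\zeta\lambda-(1+2\lambda)\kappa^{1/4}\Big(\frac\zeta\lambda\Big)^{3/2}.\tag{9}$$

**Step 3: choice of parameters.** For arbitrary $\kappa$, take $s=1$ and $\lambda=10^4\sqrt\kappa$. Then $\zeta\le6$ and $1+2\lambda\le3\lambda$. The right side of (9) is at least
$$1-6\cdot10^{-4}-3\cdot6^{3/2}/100>1/2 .$$
Hence $w\ge1/(6\lambda)$, that is, $w^2\ge c_0/\kappa$.

For $\kappa\le1+r^2$ with $r\in(0,1)$, take $s=(\log(1/r))^{-1/2}$ and $\lambda=\sqrt\zeta$. Then $\zeta\le s+3\sqrt r$, which tends to zero with $r$. By (9), $w\ge1-o(1)$ as $r\to0$, at a universal rate. Define $c(\kappa)$ as the better of the two resulting bounds on $w^2$. ∎

## E Proof of Theorem 6

**Step 1: the grid.** Let $q=\lceil4\sqrt k\rceil$. Let $\Gamma$ be the image of the lattice $\frac{2\pi}q\mathbb Z^k$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^k$. Every point of $\mathbb T$ is within distance $\pi\sqrt k/q\le1$ of $\Gamma$. Put
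$$\mathcal V=\{v\in\tfrac{2\pi}q\mathbb Z^k:\ |v|\le3\},\qquad d=|\mathcal V|.$$
The lattice cells centered at points of $\mathcal V$ lie in a ball of radius $4$. Comparing volumes gives $d\le C^k$.

Index the coordinates of $\mathbb R^d$ by $\mathcal V$. Let $Z$ be uniform on the grid $\{0,\dots,q-1\}^{\mathcal V}\subset\mathbb R^d$, and set
$$u(z)=\sum_{v\in\mathcal V}z_v\,v\pmod{2\pi}.$$
This is a homomorphism from $(\mathbb Z/q)^{\mathcal V}$ to $\Gamma$. The set $\mathcal V$ contains both signs of each lattice basis vector, so it still generates $\Gamma$ when any one element is deleted. Consequently $u(Z)$ is uniform on $\Gamma$ and independent of each single coordinate $Z_v$.

Let $\beta$ be a smooth probability density supported in the ball of radius $1/4$ in $\mathbb R^d$. Define
$$\phi_j(\theta)=\nu(\theta)^{-1}\,\mathbb E\big[\sqrt2\sin u_j(Z)\,\beta(\theta-Z)\big].$$
These functions are smooth and compactly supported, and $\nu(\phi_j)=0$. For an independent $\xi\sim\beta$,
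$$\operatorname{Cov}_\nu(\phi_j,f)=\mathbb E\big[\sqrt2\sin u_j(Z)\,f(Z+\xi)\big].\tag{10}$$

**Step 2: the sensitivity is bounded.** Let $f$ be 1-Lipschitz, and put $F(u)=\mathbb E[f(Z+\xi)\mid u(Z)=u]$ for $u\in\Gamma$. Adding $1$ modulo $q$ to the coordinate $z_v$ maps the fiber over $u$ bijectively to the fiber over $u+v$. This moves the point by $1$, unless $z_v=q-1$, in which case it moves it by $q-1$. The latter event has conditional probability $1/q$. Hence
$$|F(u+v)-F(u)|\le2\qquad\text{for all }v\in\mathcal V.$$

Suppose $u,u'\in\Gamma$ are at distance $\ell$. Divide a shortest path between them into $\lceil\ell\rceil$ equal pieces, and round the division points to $\Gamma$. Consecutive rounded points differ by an element of $\mathcal V$, so $|F(u)-F(u')|\le2\ell+2$. It follows that
$$\tilde F(x)=\min_{u\in\Gamma}\{F(u)+2\operatorname{dist}(x,u)\}$$
is 2-Lipschitz on $\mathbb T$ and satisfies $F-2\le\tilde F\le F$ on $\Gamma$.

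If $x$ is uniform on $\mathbb T$, its nearest point $[x]$ is uniform on $\Gamma$, and $|F([x])-\tilde F(x)|\le4$. The Poincaré constant of $\mathbb T$ is $1$, so $\tilde F(x)$ has standard deviation at most $2$. Therefore $F$ has standard deviation at most $6$ on $\Gamma$.

The functions $\sqrt2\sin u_j$ are centered and orthonormal on $\Gamma$. By (10) and Bessel's inequality, $\Delta_*\le6$. Now (2) gives $R(\text{Gaussian})\le72k/\rho$.

**Step 3: records with uninformative gradients.** Choose a smooth staircase $\tau:\mathbb R\to\mathbb R$ with $0\le\tau'\le3$, such that $\tau(x)=i$ whenever $i\in\mathbb Z$ and $|x-i|\le1/4$. Choose a smooth cutoff $\gamma:[0,\infty)\to[0,1]$ with $|\gamma'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $H:\mathbb R^d\to\mathbb R^k$ by
$$\omega(\theta)=\sum_{v\in\mathcal V}\sin^2(\pi\theta_v),\qquad H_j(\theta)=\sqrt2\,\gamma\Big(\frac{\omega(\theta)}{\sqrt k}\Big)\sin\Big(\sum_{v\in\mathcal V}\tau(\theta_v)\,v_j\Big).$$
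Within distance $1/4$ of a grid point $z$ we have $\omega\le\pi^2/16<1$, so $H_j=\sqrt2\sin u_j(z)$ there. By (10),
$$\operatorname{Cov}_\nu(\phi_j,H_l)=\delta_{jl}.\tag{11}$$

The Jacobian $DH$ vanishes unless $\omega\le2\sqrt k$. In that region it is a sum of two terms.

- *The derivative of the sines.* If $\tau'(\theta_v)\ne0$, then $\sin^2(\pi\theta_v)\ge1/2$. At most $4\sqrt k$ coordinates have this property. Since $|v|\le3$, the squared Hilbert–Schmidt norm of this term is at most $2\cdot9\cdot9\cdot4\sqrt k=648\sqrt k$.
- *The derivative of the cutoff.* We have $|\nabla\omega|^2\le4\pi^2\omega\le8\pi^2\sqrt k$. The squared norm of this term is at most $2k\cdot(4/k)\cdot8\pi^2\sqrt k\le632\sqrt k$.

Thus, everywhere on $\mathbb R^d$,
$$\|DH\|_{\rm HS}^2\le A^2:=2560\sqrt k.\tag{12}$$

**Step 4: the information bound.** For $a\in\mathbb R^k$ with $|a|\le n/A$, let $X_a$ consist of $n$ copies of $\frac Ln\langle a,H\rangle$. By (12), these records are $L$-Lipschitz. By (1) and (11), $\bar\phi_{X_a}=-La+O(L^2)$. An estimate of the posterior averages thus gives the estimate $\hat a=-\mathcal M(X_a)/L$ of $a$. Whatever the batch, the observation at step $t$ is
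$$L\,DH(\theta_t)^\top a+\xi_t,\qquad \xi_t\sim N(0,2\eta_t^{-1}I).$$

We use the van Trees argument. Take a fixed smooth density, compactly supported in the unit ball and with finite Fisher information, and dilate it by $n/A$ to obtain a prior on $a$. The trace $I_n$ of its Fisher information tends to zero as $n\to\infty$.

Let $\Lambda$ be the gradient in $a$ of the log joint density of $a$ and the transcript. It equals the prior score plus $\sum_t\frac{\eta_tL}2DH(\theta_t)\xi_t$. Given $a$, the summands are martingale differences. By (12) and the budget constraint,
$$\mathbb E|\Lambda|^2=I_n+\frac{L^2}2\,\mathbb E\sum_t\eta_t\|DH(\theta_t)\|_{\rm HS}^2\le I_n+\frac{\rho A^2}2 .$$
If $\hat a$ has finite risk, integration by parts in $a$ gives $\mathbb E\langle\hat a-a,\Lambda\rangle=k$. By Cauchy–Schwarz,
$$\mathbb E|\hat a-a|^2\ge\frac{k^2}{I_n+\rho A^2/2}.$$
Letting $L\to0$ and then $n\to\infty$, we conclude that $R(\mathcal M)\ge2k^2/(\rho A^2)=k^{3/2}/(1280\rho)$. ∎

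## F Proofs of the Corollaries

**Corollary 7.** Here $\psi_j(\theta)=\psi(\theta_j)$ for a single function $\psi$. Thus $Y^2=\sum_jg_j^2\psi'(\theta_j)^2$ is a sum of $d$ independent, identically distributed terms, which have finite variance by (4). Hence $\kappa=1+O(1/d)$, and Theorem 2 applies.

**Corollary 8.** For $\phi(\theta)=\theta$, linear records give $\Delta(a)\ge|\Sigma a|$, so $w^2\ge\operatorname{tr}\Sigma^2$. By Proposition 1 and Lemma 3, it suffices to show $\sigma^2\le2\operatorname{tr}\Sigma^2$.

We use Theorem 2.5 of Letwin (2026); for $B=I$ see also Chen and Klartag (2026). Consider an isotropic measure on a bounded open convex set, whose potential is smooth and convex near the closure of that set. The moment map provides a symmetric Stein kernel $T$, meaning that $\mathbb E\langle x,F(x)\rangle=\mathbb E\langle T,DF\rangle_{\rm HS}$ for smooth vector fields $F$. The theorem states that $\mathbb E\operatorname{tr}(BTBT)\le2\operatorname{tr}B^2$ for every symmetric $B$.

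For such a measure with covariance $\Sigma$ in place of $I$, a Stein kernel is $\Sigma^{1/2}T\Sigma^{1/2}$. Taking $B=\Sigma$ gives
$$\sum_j\operatorname{Cov}(\theta_j,F_j)\le\big(2\operatorname{tr}\Sigma^2\big)^{1/2}\big(\mathbb E\|DF\|_{\rm HS}^2\big)^{1/2}.$$
Apply this to $\nu$ conditioned on growing balls, with $F$ smooth and compactly supported, and pass to the limit. Then let $F\to\psi$ in $H^1(\nu)$. By (3), $\sigma^2\le(2\operatorname{tr}\Sigma^2)^{1/2}\sigma$, as required.

For Gaussian $\nu$, the operator $\mathcal L$ is invertible on the centered polynomials of degree at most $p$. The coordinates of $\sum_jg_j\nabla\psi_j(\theta)$ are then polynomials of degree at most $p$ in the Gaussian vector $(g,\theta)$. Gaussian hypercontractivity gives $\kappa\le9^p$, and Theorem 2 applies.

**Corollary 9.** Let $\phi_j=1\{y\le t\}$, where $y$ is the projection of $\theta$ on a unit vector, and put $p=\nu(\phi_j)$. The variable $y$ is log-concave with standard deviation $s\ge\lambda_{\min}(\Sigma)^{1/2}$, so its density is at most $1/s$. This forces
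$$\mathbb E[t-y\mid y\le t]\ge ps/2,\qquad \mathbb E[y-t\mid y>t]\ge(1-p)s/2 .$$
By (3),
$$\|\nabla\psi_j\|_2\ge|\operatorname{Cov}_\nu(\phi_j,y)|\ge p(1-p)s/2\ge\alpha s/4 .$$
On the other hand, (4) gives $\|\nabla\psi_j\|_4\le6\sqrt{C_P}$. By (5), $\kappa\le C\alpha^{-4}(C_P/\lambda_{\min}(\Sigma))^2$. The recently proved Kannan–Lovász–Simonovits bound states that $C_P\le C\lambda_{\max}(\Sigma)$ for every log-concave measure (see Bizeul et al., 2026). Theorem 2 completes the proof. ∎
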